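# Exact Confidence Bounds from Correlated Tests: Clopper–Pearson Inference for Fully Observed Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends exact binomial inference to correlated tests. We consider any time-homogeneous finite Markov chain whose states are observed, with testing stopped at a fixed length or by another rule that is monotone in the transition counts. For each of the chain's $D$ transition parameters, compute binomial tail probabilities as though the number of trials had been fixed in advance. We prove that these probabilities bracket $D$ *exactly independent* uniform random variables. No stationarity, irreducibility or mixing assumption is needed. The theorem gives: **1)** explicit confidence regions that are valid at every test length, and whose posterior probability is at least their nominal level for every prior in a nonparametric class of weak priors; **2)** a finite-sample Wilks theorem, in which the continuity-corrected likelihood-ratio statistic is stochastically dominated by $\chi^2_D$; **3)** for irreducible models with interior parameters, bounds on the failure probability that are valid at every test length and, when the asymptotic variance is positive, asymptotically efficient; **4)** for the two-state Klotz model, the amount of testing needed to demonstrate a bound well above the true failure probability, up to absolute constants.

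**Abbreviations.** CBI: conservative Bayesian inference. *pfe*: probability of failure per execution. PK: prior knowledge.

**Notation.**

| Symbol | Meaning |
|---|---|
| $x$, $b$ | The *pfe*, and a required upper bound on it |
| $1-q$ | The confidence level |
| $\mathcal C$, $D$ | The set of contexts, and its size |
| $p_c$ | The probability of outcome 1 in context $c$ |
| $m_c$, $k_c$ | The numbers of trials, and of outcomes 1, in context $c$ |
| $B(k;m,p)$ | $P(\mathrm{Bin}(m,p)\le k)$ |
| $\mathrm{kl}(u,p)$ | $u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$ |
| $\Phi$ | The standard normal distribution function |

## 1 Introduction

An assessor who regards a program's executions as independent and identically distributed (i.i.d.) can use the bound of Clopper and Pearson (1934). That bound is explicit, and it holds at its stated level however few failures occur. It also has a conservative Bayesian interpretation.

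Salako and Zhao (2022a) ask what can be claimed when independence is in doubt. They apply CBI to the two-state Markov model of Klotz (1973). They find that confidence depends sharply on prior beliefs about correlation, and that a record with a few failures can support more confidence than a record with none. They leave longer memory and multiple failure types for future work.

Their findings raise a basic question: does Clopper–Pearson inference have a counterpart for Markov-dependent tests? The likelihood of a Markov chain is a product of binomial-type factors, but the chain is not a collection of binomial experiments. The number of trials in each state depends on the outcomes in every state, and the counts constrain one another. In the Klotz model, for example, the numbers of entries to and exits from the failed state differ by at most one. The classical theory disposes of this dependence by letting the test length tend to infinity. That is of little help when the evidence consists of three failures.

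We show that no limit is needed.

**Summary of the paper's contributions.** The results concern fully observed, time-homogeneous finite chains under monotone stopping rules.

1. The Clopper–Pearson tail probabilities of all the transition parameters jointly bracket independent uniform variables (Theorem 1). This is the main result.
2. Every closed subset of the unit cube with volume $1-q$ therefore yields a $1-q$ confidence region. The same region is conservative for a class of weak priors (Theorem 2).
3. The likelihood-ratio statistic has tail bounds that depend only on $D$. After a continuity correction, the limiting $\chi^2_D$ law is itself such a bound (Theorem 3).
4. Under regularity conditions, a suitable region gives an asymptotically efficient bound on the *pfe* (Theorem 4). For Klotz systems well within their requirement, we determine the necessary and sufficient test length up to constants (Theorem 5).

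Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the confidence bounds, and Section 5 studies the testing they require. Sections 6 and 7 discuss the results and conclude. Proofs are in the appendices.

## 2 Related Work

### 2.1 Assessments with Correlated Executions

Chen and Mills (1996) used a binary Markov chain to model software testing. Crow (1979) and Bedrick and Aragon (1989) gave approximate confidence intervals for that chain. CBI originates with Bishop et al. (2011), and Salako and Zhao (2022a, 2022b) extended it to correlated executions. Their guarantees are conditional on the assessor's PKs. Aghazadeh Chakherlou et al. (2026) use hidden states, which are outside our scope.

Robustness of the Clopper–Pearson bound cannot be taken for granted. It can fail even for independent trials with unequal probabilities (Mattner and Tasto, 2014).

### 2.2 What is Known about Inference for Markov Chains?

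The large-sample theory is given by Anderson and Goodman (1957) and Billingsley (1961). Whittle (1955) found the exact law of the transition counts. In principle it can be inverted numerically, by summing over count vectors for each candidate transition matrix.

The explicit finite-sample results known to us are of two kinds. Some depend on a mixing parameter (León and Perron, 2004; Fan et al., 2021; Wolfer and Kontorovich, 2021). Others allow for the random numbers of visits through a penalty that grows with the test length $n$. For the log-likelihood ratio, the method of types gives a threshold of order $D\ln n$ (Csiszár, 1998). Martingale methods reduce this to order $D\ln\ln n$ (Garivier and Leonardi, 2011; Kaufmann and Koolen, 2021). The empirical intervals of Hsu et al. (2019) carry a similar iterated logarithm.

For i.i.d. multinomial data, Agrawal (2020) obtained a threshold of order $D$. Theorem 3 obtains this order for all finite Markov chains and, after a continuity correction, the exact chi-square threshold.

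### 2.3 Sources of the Methods

Generating a chain from one list of outcomes per state is a standard device (Billingsley, 1961). Holroyd and Propp (2010) use deterministic lists to approximate a chain. Stage 1 of our main proof is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951), which Dawson and Good (1957) applied to transition counts. Exact inference for a *single* binomial parameter after sequential sampling is also classical (Jennison and Turnbull, 1983).

The step we believe to be new is to replace each list by the binomial quantiles of one uniform variable. This changes the law of the path but preserves the joint law of the counts.

## 3 Preliminaries: a Model of Correlated Executions

### 3.1 A Review of Clopper–Pearson Inference

Suppose $k$ failures occur in a fixed number $m$ of i.i.d. executions with failure probability $p$. Then there is a uniform variable $U$ such that
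$$B(k-1;m,p)<U\le B(k;m,p).$$
Since $U\ge q$ with probability $1-q$, the values of $p$ with $B(k;m,p)\ge q$ form a confidence set. The two bracketing functions are the survival functions, in $p$, of $\mathrm{Beta}(k,m-k+1)$ and $\mathrm{Beta}(k+1,m-k)$. This gives the method its interpretation through lower and upper posterior probabilities (Dempster, 1966; Walley, 1996).

### 3.2 Executions with Finite Memory

Let $\mathcal C$ be a set of $D$ *contexts*, with a known update map $\nu:\mathcal C\times\{0,1\}\to\mathcal C$. The initial context $C_0$ is observed, and all probabilities are conditional on it. Given the past, trial $i$ has outcome $T_i=1$ with probability $p_{C_{i-1}}$, and $T_i=0$ otherwise. The next context is $C_i=\nu(C_{i-1},T_i)$. The vector $p\in[0,1]^D$ is unknown.

Three cases are of particular interest.

- **The Klotz model.** The context is the last outcome, with 1 denoting failure. Write $p_0=y$, $p_1=\lambda$ and $z=1-\lambda$. The *pfe* is $x=y/(y+z)$, provided $y+z>0$. Following Salako and Zhao, let $\alpha,\beta,\gamma,\delta$ count the transitions $0\to1$, $0\to0$, $1\to1$ and $1\to0$.
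- **Longer memory.** The context is the last $\ell$ outcomes, so $D=2^\ell$.
- **Any chain on $d$ observed states,** such as a model with several failure types. Determine each transition by asking "is the next state 1?", then "is it 2?", and so on. A context consists of a state and one of $d-1$ questions, so $D=d(d-1)$. Every transition matrix arises in this way, and the likelihood is unchanged.

### 3.3 When Testing Stops

Let $N_i(c,t)$ count the trials, among the first $i$, that were made in context $c$ and had outcome $t$.

A *monotone stopping rule* stops at $\tau=\min\{i:N_i\in\mathcal S\}$. Here $\mathcal S$ is a set of nonzero count vectors, fixed in advance, such that $N\in\mathcal S$ and $N'\ge N$ coordinatewise imply $N'\in\mathcal S$. We assume that $\tau$ is almost surely finite. Examples include stopping after $n$ executions, at the $s$th failure, when a cost budget is spent, or at the earliest of these times.

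At the end of testing, put
$$k_c=N_\tau(c,1),\qquad m_c=N_\tau(c,0)+N_\tau(c,1).$$
The likelihood is $L(p)=\prod_c p_c^{k_c}(1-p_c)^{m_c-k_c}$.

## 4 Conservative Upper Confidence Bounds from Correlated Tests

### 4.1 Exact Independence within a Correlated Record

The following theorem is proved in Appendix A.

**Theorem 1 (independent ranks).** *Take any model of Section 3.2, any initial context, any $p\in[0,1]^D$ and any monotone stopping rule. On an extension of the probability space, there are independent uniform variables $(U_c)_{c\in\mathcal C}$ such that, almost surely,*
$$B(k_c-1;m_c,p_c)<U_c\le B(k_c;m_c,p_c)\qquad\text{for every }c\in\mathcal C.\tag{1}$$

We call $U_c$ the *rank* of context $c$. For a context with no trials, (1) says only that $0<U_c\le1$.

*Insight 1 (correlation needs no correction).* The relations (1) are those that $D$ separate binomial experiments of fixed sizes would satisfy. Any guarantee derived from these relations alone therefore holds for the Markov chain. Correlation affects how many trials each context receives, and the assessor observes those numbers.

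The theorem also has a version for continuously operating systems. Write $\mathrm{Po}(k;\mu)=P(\mathrm{Poisson}(\mu)\le k)$.

**Corollary 1.** *Observe a finite-state Markov jump process with rates $\rho_{ij}$ over a fixed time interval. Let $N_{ij}$ count its jumps from $i$ to $j$, and let $S_i$ be its time in state $i$. On an extension of the probability space, there are independent uniform variables $(U_{ij})_{i\ne j}$ with*
$$\mathrm{Po}(N_{ij}-1;\rho_{ij}S_i)\le U_{ij}\le \mathrm{Po}(N_{ij};\rho_{ij}S_i).$$

### 4.2 Assessment with or without a Prior

Put $I_c(p_c)=[B(k_c-1;m_c,p_c),\,B(k_c;m_c,p_c)]$. For a closed set $A\subseteq[0,1]^D$, chosen before testing, define
$$\mathcal R_A=\Big\{p:\ \prod_c I_c(p_c)\text{ intersects }A\Big\}.$$
For a Bayesian assessor, we consider the following constraint.

**Prior Knowledge 1 (weak prior evidence).** *The prior has a positive density $f$ on $(0,1)^D$. For every $c$, with the other coordinates fixed, $p_cf(p)$ is nondecreasing in $p_c$ and $(1-p_c)f(p)$ is nonincreasing in $p_c$.*

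Informally, the prior is worth at most one observation in each context. The class contains all products of Beta laws with parameters in $(0,1]$, and all mixtures of these. In particular, the $p_c$ may be dependent under the prior.

**Theorem 2.** *In the setting of Theorem 1, let $A$ be closed with volume at least $1-q$.*

*(i) For every $p$, we have $P_p(p\in\mathcal R_A)\ge1-q$. This remains true if each candidate $p$ is checked against its own set $A(p)$ of volume at least $1-q$.*

*(ii) For a fixed $A$ and every test record,*
$$\inf_{\text{priors satisfying PK1}}P(p\in\mathcal R_A\mid\text{record})\ge1-q.$$

Maximising a reliability measure over $\mathcal R_A$ gives an upper bound with the same guarantees. These hold simultaneously for all measures, such as the *pfe* and the probability of failure during a future mission.

### 4.3 Assessment with the Klotz Model

Let $t_q\in(0,1)$ solve $t(1-\ln t)=q$. The set $A=\{u:u_0u_1\ge t_q\}$ has area $1-q$; it is the set used in Fisher's method of combining tests. Theorem 2 immediately gives the following.

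**Corollary 2.** *In the Klotz model with $y+z>0$ and a monotone stopping rule, define*
$$\hat b=\sup\Big\{\frac{y'}{y'+z'}:\ B(\alpha;\alpha+\beta,y')\,B(\gamma;\gamma+\delta,1-z')\ge t_q\Big\},\tag{2}$$
*where $(y',z')$ ranges over $[0,1]^2\setminus\{(0,0)\}$. Then $x\le\hat b$ with probability at least $1-q$, whatever the correlation. Its posterior probability is also at least $1-q$, for every record and every prior satisfying PK1.*

**Example 1.** Consider $10^6$ executions that begin and end with a success, and take $q=0.01$. The table gives approximate numerical values of the bounds.

| Record | $(\alpha,\gamma,\delta)$ | Bound assuming i.i.d. executions | Bound (2) |
|---|---|---|---|
| Three isolated failures | $(3,0,3)$ | $1.0\times10^{-5}$ | $2.9\times10^{-5}$ |
| One isolated failure and one pair | $(2,1,2)$ | $1.0\times10^{-5}$ | $9.4\times10^{-5}$ |
| Three consecutive failures | $(1,2,1)$ | $1.0\times10^{-5}$ | $1.9\times10^{-3}$ |
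| No failures | $(0,0,0)$ | $4.6\times10^{-6}$ | $1$ |

The first two records demonstrate $x\le10^{-4}$ without any prior judgement about $\lambda$.

No valid non-randomised bound can improve the last entry. For any fixed $x<1$, letting $y\to0$ makes the failure-free record almost certain, so the bound on that record must be at least $x$. The record does still bound $y$, and hence the risk that failure-free operation will soon end.

### 4.4 Assessment with Longer Memory

The log-likelihood ratio is
$$W(p)=\ln\frac{\max L}{L(p)}=\sum_c m_c\,\mathrm{kl}(k_c/m_c,\,p_c),$$
where terms with $m_c=0$ are zero. Define its continuity-corrected version $W^-(p)$ by replacing each $k_c$ with the point of $[k_c-1,k_c+1]$ nearest to $m_cp_c$.

**Theorem 3 (a finite-sample Wilks theorem).** *In the setting of Theorem 1, for every $t\ge0$,*
$$P_p\big(2W^-(p)>t\big)\le P(\chi^2_D>t),\tag{3}$$
$$P_p\big(2W(p)>2D\ln2+t\big)\le P(\chi^2_{2D}>t).\tag{4}$$

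The right side of (3) cannot be reduced. For an irreducible chain with $p\in(0,1)^D$, the correction vanishes in probability as the test length grows, and the statistic converges in law to $\chi^2_D$ (Billingsley, 1961).

**Example 2.** With a memory of ten executions, $D=1024$. The 99% threshold in (3) is about $1132$, for every test length and every chain. For comparison, $D\ln n$ is about $14{,}000$ at $n=10^6$.

These regions protect all $D$ parameters at once. When only one measure $g(p)$ matters, such as the *pfe*, the ranks can be combined more efficiently.

Assume that every context is reachable from every other, that $p\in(0,1)^D$, and that the number $n\ge2$ of executions is fixed. Let $g$ be twice continuously differentiable on $(0,1)^D$. Let $\pi_c(p)$ be the long-run number of visits to $c$ per execution, and put
$$w_c(p)=\frac{\partial g}{\partial p_c}\sqrt{\frac{p_c(1-p_c)}{\pi_c(p)}},\qquad \sigma(p)^2=\sum_cw_c(p)^2.$$
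With $\eta=q/(2Dn)$ and $a_n=\Phi^{-1}(1-q+q/n)$, take
$$A(p)=\Big\{u\in[\eta,1-\eta]^D:\ \sum_cw_c(p)\,\Phi^{-1}(u_c)\ge-a_n\sigma(p)\Big\}.$$
The restriction to a slightly smaller cube follows an idea of Berger and Boos (1994). Let $\hat g$ be the supremum of $g$ over the resulting region $\mathcal R_A\subseteq(0,1)^D$.

**Theorem 4 (validity with asymptotic efficiency).** *Under these assumptions, let $0<q<1/2$ and $a=\Phi^{-1}(1-q)$.*

*(i) For every $n\ge2$ and $p\in(0,1)^D$, we have $P_p(g(p)\le\hat g)\ge1-q$.*

*(ii) Fix $p$ with $\sigma(p)>0$, and let $\hat p_c=k_c/m_c$. As $n\to\infty$,*
$$\hat g=g(\hat p)+a\,\sigma(p)/\sqrt n+o_P(n^{-1/2}).$$
*Moreover, for every $h>0$,*
$$P_p\big(\hat g<g(p)+h/\sqrt n\big)\to\Phi\big(h/\sigma(p)-a\big).$$

*(iii) No sequence of bounds satisfying (i) has a larger upper limit for this probability.*

Theorems 2–4 are proved in Appendix B.

## 5 The Sensitivity of the Required Testing to Reliability and Correlation

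We return to the Klotz model, started after a success and observed for $n$ further executions. Call a procedure *valid* if it claims "$x\le b$" with probability at most $q$ whenever $x>b$. Making the claim when $\hat b\le b$ is valid, by Corollary 2.

For a system with $y,z\in(0,1]$ and $x<b$, define
$$\omega=\frac{x/(1-x)}{b/(1-b)},\qquad J=\Big\lceil\frac{\ln(1/q)}{\ln(1/\omega)}\Big\rceil .$$

**Theorem 5.** *There are absolute constants $\omega_0\in(0,1)$ and $C$ such that the following hold whenever $b\le1/2$, $q\le1/16$ and $\omega\le\omega_0$.*

*(i) If $n<J/(8y)$, every valid procedure makes the claim with probability less than $1/2$.*

*(ii) If $n\ge CJ/y$, then $\hat b\le b$ with probability at least $1/2$.*

The proof is in Appendix C.

*Insight 2 (evidence is counted in recoveries).* Since $y=x(1-\lambda)/(1-x)$, the required test length is of order $J/(x(1-\lambda))$. This is the time needed to see about $J$ bursts of failures come to an end. With i.i.d. executions, order $\ln(1/q)/b$ tests would suffice. When the correlation is unrestricted, the required length instead grows without bound as $x\to0$. The benefit of observing failures, noted by Salako and Zhao, thus has a counterpart for every valid procedure.

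## 6 Discussion

### 6.1 Why Does Exact Independence Survive?

The final counts depend on little of what happened within each context. Given the proposed number of trials there, only the total outcome and the outcome of one trial at the end matter. Any process with the correct binomial marginals reproduces the joint law of these two quantities. One such process is generated by a single uniform variable, and that variable is the rank in (1).

### 6.2 Limitations, Generalisations and Future Work

The contexts must be observed, and their probabilities must be constant in time. Hidden states and software changes during testing are not covered. Overstating the memory preserves validity, but understating it need not.

Some restriction on stopping is necessary. Even for i.i.d. trials with $0<p<1$, the law of the iterated logarithm allows a tester to wait until $B(k;m,p)<q$.

Independent test campaigns, such as those of separate vehicles, each supply their own independent ranks. These ranks can be combined, but Theorem 1 does not justify pooling the counts.

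PK1 excludes priors with an atom on independence or on perfection. Theorem 2(ii) therefore concerns a different class of priors from those of Salako and Zhao. It also does not cover the parameter-dependent sets of Theorem 4.

Checking whether $p$ lies in one of our regions requires no sum over paths. Maximising $g$ over the region may still be difficult when $D$ is large.

Finally, we have not settled whether a simpler Klotz bound is valid at every test length. The candidate is the $1-q$ quantile of $Y/(Y+Z)$, for independent $Y\sim\mathrm{Beta}(\alpha+1,\beta)$ and $Z\sim\mathrm{Beta}(\delta,\gamma+1)$.

## 7 Concluding Remarks

The relation behind the Clopper–Pearson bound holds jointly for all the parameters of a fully observed finite Markov chain under monotone stopping, with independent ranks. An assessor who doubts independence can therefore move to a model with longer memory or more failure types and retain finite-sample guarantees. No mixing rate has to be supplied, and no penalty that grows with the test length is needed.

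## Appendix A: Independent Ranks

### A.1 Proof of Theorem 1

A *stack* for context $c$ is a sequence $(K_c(m))_{m\ge0}$ with $K_c(0)=0$ and increments in $\{0,1\}$. A family of stacks drives a walk from $C_0$: the walk's $m$th trial in context $c$ has outcome $K_c(m)-K_c(m-1)$. Independent stacks with i.i.d. Bernoulli$(p_c)$ increments give the model of Section 3.2.

The proof has three stages:

1. characterise the stacks that produce a given count vector;
2. show that, for independent stacks, the law of the final counts depends only on the marginal laws of the $K_c(m)$;
3. construct stacks with binomial marginals from one uniform variable each.

*Stage 1)* Regard $(c,t)$ as an arc from $c$ to $\nu(c,t)$. For a count vector $N$, write $\mathrm{out}_N(c)$ and $\mathrm{in}_N(c)$ for the total counts on the arcs leaving and entering $c$. The counts of a walk from $C_0$ to $e$ satisfy
$$\mathrm{in}_N(c)+\mathbf 1_{c=C_0}=\mathrm{out}_N(c)+\mathbf 1_{c=e}\qquad\text{for all }c.\tag{5}$$
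In particular, $N$ determines $e$.

Fix $N$ satisfying (5), and let $i$ be its total. In Stages 1 and 2, write $m_c=\mathrm{out}_N(c)$ and $k_c=N(c,1)$. For $c\ne e$ with $m_c>0$, define
$$\phi(c)=\nu\big(c,\ K_c(m_c)-K_c(m_c-1)\big).$$

**Claim.** *The walk has $N_i=N$ if and only if:*

*(a) $K_c(m_c)=k_c$ for every $c$; and*

*(b) iterating $\phi$ leads to $e$ from every $c\ne e$ with $m_c>0$.*

Suppose $N_i=N$. Then (a) is immediate. Within the first $i$ trials, the last departure from $c\ne e$ leads to $\phi(c)$. Either $\phi(c)=e$, or the last departure from $\phi(c)$ occurs strictly later. Iteration must therefore reach $e$, which proves (b).

Conversely, suppose (a) and (b) hold. Run the walk until it first stands at a context $c^*$ that it has already left $m_{c^*}$ times. This takes at most $i$ trials. Let $N'$ be its counts at that time.

Each context $c$ has been left at most $m_c$ times. By (a), the first $m_c$ increments of its stack consist of $N(c,1)$ ones and $N(c,0)$ zeros. Hence $N'\le N$. Applying (5) to $N'$ and to $N$ gives
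$$m_{c^*}+1=\mathrm{in}_{N'}(c^*)+\mathbf 1_{c^*=C_0}\le\mathrm{in}_N(c^*)+\mathbf 1_{c^*=C_0}=m_{c^*}+\mathbf 1_{c^*=e}.$$
Thus $c^*=e$. It follows that the nonnegative vector $M=N-N'$ has $\mathrm{in}_M(c)=\mathrm{out}_M(c)$ for every $c$, and that $\mathrm{out}_M(e)=0$.

Suppose $\mathrm{out}_M(c)>0$ for some $c$. Then $c\ne e$ and $m_c>0$, and the $m_c$th increment of its stack is unused. So $M$ is positive on an arc from $c$ to $\phi(c)$, which gives
$$\mathrm{out}_M(\phi(c))=\mathrm{in}_M(\phi(c))>0.$$
Iterating and using (b), we obtain $\mathrm{out}_M(e)>0$, a contradiction. Therefore $M=0$, and the claim is proved.

*Stage 2)* Consider any independent random stacks such that $K_c(m)\sim\mathrm{Bin}(m,p_c)$ for every $c$ and $m$. The increments within a stack may be dependent. Since they lie in $\{0,1\}$,
$$P\big(K_c(m)=k,\ K_c(m+1)=k+1\big)=B(k;m,p_c)-B(k;m+1,p_c).$$
The marginals therefore determine the law of each consecutive pair $(K_c(m),K_c(m+1))$.

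Now consider the event $\{N_i=N,\ T_{i+1}=t\}$. It is empty unless $N$ has total $i$ and satisfies (5) for some $e$. In that case, by the claim, it is determined by:

- the pair $(K_c(m_c-1),K_c(m_c))$, for each $c\ne e$ with $m_c>0$;
- the pair $(K_e(m_e),K_e(m_e+1))$.

Here we use the fact that (b) places no condition on the stack of $e$. Each stack contributes at most one consecutive pair, and the stacks are independent. The event thus has the same probability for every such family of stacks.

Counts only increase, and $\mathcal S$ is closed upwards. So $N_i\notin\mathcal S$ implies that testing has not stopped by trial $i$. For $N^*\in\mathcal S$, the event $\{\tau<\infty,\ N_\tau=N^*\}$ is therefore a finite disjoint union of events $\{N_i=N,\ T_{i+1}=t\}$. The union is over those $N\notin\mathcal S$ and $t$ for which adding one to $N(e,t)$ gives $N^*$.

Consequently, for every such family of stacks, $\tau$ is almost surely finite and $N_\tau$ has the same law as in the original model.

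*Stage 3)* Take independent uniform variables $\tilde U_c$, and define
$$K_c(m)=\min\{k:\ B(k;m,p_c)\ge\tilde U_c\}.$$
Then $K_c(m)\sim\mathrm{Bin}(m,p_c)$ and $K_c(0)=0$. The inequalities
$$B(k;m+1,p_c)\le B(k;m,p_c)\le B(k+1;m+1,p_c)$$
show that $K_c(m)\le K_c(m+1)\le K_c(m)+1$. So these are stacks of the kind considered in Stage 2. By construction,
$$B(K_c(m)-1;m,p_c)<\tilde U_c\le B(K_c(m);m,p_c)\quad\text{for all }m\text{ simultaneously.}$$
In particular, the final counts $\tilde N$ of the walk driven by these stacks satisfy (1) with ranks $\tilde U$.

By Stage 2, $\tilde N$ has the law of the actual counts $N_\tau$. Given an actual record with $N_\tau=N^*$, draw $U$ from the conditional law of $\tilde U$ given $\tilde N=N^*$. Then $(N_\tau,U)$ has the law of $(\tilde N,\tilde U)$, which proves the theorem. ∎

### A.2 Proof of Corollary 1

Divide the time interval into equal steps of length $h$. At each step in state $i$, ask in turn for each $j\ne i$ whether to jump to $j$, with probability $h\rho_{ij}$ of a positive answer. Jump at the first positive answer, and stay at $i$ if there is none. For small $h$, Theorem 1 applies to this chain.

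As $h\to0$, the scaled geometric holding times and the jump probabilities converge to those of the jump process. That process almost surely makes finitely many jumps, none of them at the end of the interval. Also, $m_{ij}$ differs from the number of steps spent in $i$ by at most the number of jumps. Hence $(k_{ij},hm_{ij})_{i\ne j}$ converges in law to $(N_{ij},S_i)_{i\ne j}$.

The ranks lie in a compact cube, so along a subsequence they converge jointly with these quantities, and remain independent and uniform. Finally, $B(k;m,h\rho)\to\mathrm{Po}(k;\rho S)$ whenever $hm\to S$. The non-strict form of (1) therefore passes to the limit. The ranks are attached to the actual record as in Stage 3. ∎

## Appendix B: Confidence Regions

### B.1 Proof of Theorem 2

(i) By (1), $U\in A$ implies $p\in\mathcal R_A$. The former event has probability at least $1-q$. The argument uses only the set associated with the true $p$.

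(ii) Number the contexts $1,\dots,D$ and fix the record. Given $p_1,\dots,p_{c-1}$, the posterior density of $p_c$ at $u$ is proportional to
$$u^{k_c}(1-u)^{m_c-k_c}f_c(u).$$
Here $f_c$ is obtained by integrating $f$, times the later likelihood factors, over $p_{c+1},\dots,p_D$. Integration preserves the monotonicity conditions in PK1.

If $k_c\ge1$, the ratio of this density to the $\mathrm{Beta}(k_c,m_c-k_c+1)$ density is proportional to $uf_c(u)$, which is nondecreasing. If $k_c<m_c$, its ratio to the $\mathrm{Beta}(k_c+1,m_c-k_c)$ density is proportional to $(1-u)f_c(u)$, which is nonincreasing. A monotone density ratio implies stochastic order. So the conditional survival function $\bar F_c$ satisfies
$$B(k_c-1;m_c,u)\le\bar F_c(u)\le B(k_c;m_c,u).$$
When $k_c=0$ or $k_c=m_c$, the corresponding inequality is trivial.

Under the posterior, $V_c=\bar F_c(p_c)$ is uniform given $p_1,\dots,p_{c-1}$. The $V_c$ are therefore independent and uniform (Rosenblatt, 1952). Since $V_c\in I_c(p_c)$, the event $V\in A$ implies $p\in\mathcal R_A$. ∎

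### B.2 Proof of Theorem 3

Put $R(j;m,p)=\operatorname{sgn}(j-mp)\sqrt{2m\,\mathrm{kl}(j/m,p)}$. Zubkov and Serov (2013) prove that, for $0<p<1$ and integers $1\le j\le m-1$,
$$B(j-1;m,p)\le\Phi\big(R(j;m,p)\big)\le B(j;m,p).\tag{6}$$

Contexts with $m_c=0$ or $p_c\in\{0,1\}$ almost surely contribute zero to both statistics. Consider any other context, drop its subscript, and put $\xi=\Phi^{-1}(U)$.

- If $k+1\le mp$, then (1) and (6) give $\xi\le R(k+1;m,p)\le0$.
- If $k-1\ge mp$, they give $\xi\ge R(k-1;m,p)\ge0$.
- Otherwise, the context contributes zero to $W^-$.

In every case its contribution to $2W^-$ is at most $\xi^2$. The $\xi_c$ are independent standard normal variables, which proves (3).

For (4), use Chernoff's bound. If $k\le mp$, then $U\le B(k;m,p)\le e^{-m\,\mathrm{kl}(k/m,p)}$. If $k\ge mp$, then $1-U\le1-B(k-1;m,p)\le e^{-m\,\mathrm{kl}(k/m,p)}$. Hence
$$2W(p)\le2D\ln2-2\sum_c\ln\big(2\min\{U_c,1-U_c\}\big).$$
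The variables $2\min\{U_c,1-U_c\}$ are independent and uniform. The right side therefore has the law of $2D\ln2+\chi^2_{2D}$. ∎

### B.3 Proof of Theorem 4

(i) The restriction to $[\eta,1-\eta]^D$ removes volume at most $2D\eta=q/n$. Under uniform measure, the weighted sum is $N(0,\sigma(p)^2)$, so the other restriction removes at most $q-q/n$. Now apply Theorem 2(i).

(ii) Define
$$\mathcal N=\Big\{p':\ |p'_c-\hat p_c|\le\sqrt{\ln(1/\eta)/(2m_c)}\ \text{ for all }c\Big\}.$$
If every $I_c(p'_c)$ meets $[\eta,1-\eta]$, Hoeffding's binomial inequality gives $p'\in\mathcal N$. Thus $\mathcal R_A\subseteq\mathcal N$. By Theorem 1, the true $p$ lies in $\mathcal N$ with probability at least $1-q/n$.

The fixed chain is finite and irreducible, so $m_c/n=\pi_c(p)+O_P(n^{-1/2})$. All points of $\mathcal N$ are therefore within $O_P(\sqrt{(\ln n)/n})$ of $p$. Also, $2\le k_c\le m_c-2$ with probability tending to one.

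On that event, (6) shows that every $u_c\in I_c(p'_c)$ satisfies
$$R(k_c-1;m_c,p'_c)\le\Phi^{-1}(u_c)\le R(k_c+1;m_c,p'_c).$$
Taylor expansion of $\mathrm{kl}$ gives, uniformly over $p'\in\mathcal N$ and these $u_c$,
$$\Phi^{-1}(u_c)=(\hat p_c-p'_c)\sqrt{\frac{n\pi_c(p)}{p_c(1-p_c)}}+O_P\Big(\frac{\ln n}{\sqrt n}\Big).$$
The functions $\pi_c$ are smooth and positive on $(0,1)^D$, so the $w_c$ are locally Lipschitz. Multiplying by $w_c(p')$, summing, and expanding $g$, we obtain uniformly
$$\sum_cw_c(p')\,\Phi^{-1}(u_c)=\sqrt n\,\big(g(\hat p)-g(p')\big)+o_P(1).\tag{7}$$

Write $\sigma=\sigma(p)$. By (7), every $p'\in\mathcal R_A$ satisfies $\sqrt n(g(p')-g(\hat p))\le a\sigma+o_P(1)$.

Conversely, fix $t<a\sigma$ and take
$$p'=\hat p+\frac{t\,\nabla g(p)}{\sqrt n\,\|\nabla g(p)\|^2}.$$
The values $\Phi^{-1}(u_c)$ for this candidate are bounded in probability, so the cube restriction holds with probability tending to one. By (7), so does the other restriction. Since $\sqrt n(g(p')-g(\hat p))\to t$ in probability, the expansion of $\hat g$ follows.

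Taking $p'=p$ and $u=U$ in (7) shows that $\sqrt n(g(\hat p)-g(p))$ converges in law to $N(0,\sigma^2)$. This gives the stated limit.

(iii) Fix $h'>h$, and define
$$v_c=\frac{p_c(1-p_c)}{\pi_c(p)\,\sigma^2}\,\frac{\partial g}{\partial p_c}(p),\qquad p^{(n)}=p+\frac{h'v}{\sqrt n}.$$
Since $\nabla g(p)\cdot v=1$, we have $g(p^{(n)})>g(p)+h/\sqrt n$ for large $n$. For any bound $\tilde g$ satisfying (i), the event $E_n=\{\tilde g<g(p)+h/\sqrt n\}$ then has probability at most $q$ under $p^{(n)}$.

Under $p$, Taylor expansion gives
$$\ln\frac{L(p^{(n)})}{L(p)}=\frac{h'}{\sigma^2}\sqrt n\,\big(g(\hat p)-g(p)\big)-\frac{h'^2}{2\sigma^2}+o_P(1).$$
This converges in law to the log-likelihood ratio between two unit-variance normal laws whose means differ by $h'/\sigma$. The Neyman–Pearson lemma yields $\limsup_n P_p(E_n)\le\Phi(h'/\sigma-a)$. Let $h'\downarrow h$. ∎

## Appendix C: Proof of Theorem 5

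Put $\kappa=b/(1-b)\le1$. Then $y=\omega\kappa z\le z$. Since the chain starts after a success, $\delta\le\alpha\le\delta+1$.

(i) Compare the true parameters $(y,z)$ with $(y,\omega z)$, whose *pfe* is $b$. The probability of a claim is continuous in the parameters, so a valid procedure makes the claim with probability at most $q$ under the second pair.

On every record, the likelihood ratio of the first pair to the second is
$$\omega^{-\delta}\Big(\frac{1-z}{1-\omega z}\Big)^{\gamma}\le\omega^{-\delta}.$$
Take $j=\lfloor\ln(1/q)/(2\ln(1/\omega))\rfloor$, so that $j+1\ge J/2$. Since $\mathbb E\delta\le\mathbb E\alpha\le ny$,
$$P(\text{claim})\le q\,\omega^{-j}+P(\delta>j)\le\sqrt q+\frac{ny}{j+1}<\frac14+\frac14 .$$

(ii) Let $G_j$ be the number of trials in context 0 needed for $j$ failures. Let $H_j$ be the number of trials in context 1 needed for $j$ successes. The $j$th recovery occurs at execution $G_j+H_j$.

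By binomial Chernoff bounds, each of the inequalities
$$\frac j{2y}\le G_j\le\frac{2j}y,\qquad H_j\le\frac{2j}z$$
fails with probability at most $e^{-j/8}$. So there is an absolute $j_0$ such that, with probability at least $1/2$, they all hold for every $j\ge j_0$. We work on this event.

Put $j_1=\max\{j_0,10J\}$ and $C=4\max\{j_0,10\}$. If $n\ge CJ/y$, then $n\ge4j_1/y\ge G_{j_1}+H_{j_1}$, so $\delta\ge j_1$. It follows that
$$\alpha\le2\delta,\qquad \alpha+\beta\ge G_\delta\ge\frac{\delta}{2y},\qquad \gamma+\delta\le H_{\delta+1}\le\frac{4\delta}z .$$

Consider any candidate $(y',z')$ in (2) whose *pfe* exceeds $b$, so that $y'>\kappa z'$. If $z'\le z\sqrt\omega$, then
$$B(\gamma;\gamma+\delta,1-z')=P\big(\mathrm{Bin}(\gamma+\delta,z')\ge\delta\big)\le\Big(\frac{e(\gamma+\delta)z'}{\delta}\Big)^{\delta}\le\big(4e\sqrt\omega\big)^{\delta}.$$
Otherwise $y'>y/\sqrt\omega$. Markov's inequality, applied to $2^{-\mathrm{Bin}(\alpha+\beta,\,y')}$, then gives
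$$B(\alpha;\alpha+\beta,y')\le2^{\alpha}e^{-(\alpha+\beta)y'/2}\le\big(4e^{-1/(4\sqrt\omega)}\big)^{\delta}.$$

For a sufficiently small absolute $\omega_0$, both bounds are at most $\omega^{\delta/4}\le q^{5/2}$. Finally, $t(1-\ln t)<2\sqrt t$ on $(0,1]$ and $2q^{5/4}\le q$, so $q^{5/2}<t_q$. Every such candidate is therefore excluded from (2), and $\hat b\le b$. ∎
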